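# Hub storage and unused capacity in cargo tunnels: A power law for random shipment sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The shuttles of a cargo tunnel can be filled well only if some shipments travel ahead of their due dates and wait in small inner-city hubs. Experiments show that scarce hub storage, long unloading times, and a lack of consolidation leave capacity unused. This paper determines the order of the loss in a stochastic model with equally spaced hubs, periodic due dates, ample departure slots, and a long horizon.

Shipment sizes are independent and bounded away from the shuttle capacity. They have a bounded nonincreasing density with mean $\mu$, measured in shuttle loads, and either this density is uniform or $1/\mu$ is not an integer. Let $k=\lfloor1/\mu\rfloor$. Suppose that $m$ hubs of capacity $C$ serve $q$ shippers who do not share shuttles, and that $C/q$ exceeds a threshold that is linear in the unloading time and logarithmic in $m$. We prove that the minimum unused capacity per shipment has expectation $\Theta((mC/q)^{-(k-1)})$. We also determine the order of the excess shuttle occupation time, including its dependence on the unloading time. The lower bounds hold for all schedules, and randomized polynomial-time algorithms attain them.

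**Keywords:** Cargo tunnel; Scheduling; Shipment consolidation; Stochastic bin packing; Probabilistic analysis.

## 1 Introduction

A cargo tunnel connects a depot outside a city with small hubs in its center. Whether the investment pays off depends on how full the shuttles run. To fill a shuttle, a planner must combine shipments whose sizes fit together. These shipments usually have different due dates, so some of them arrive early and occupy hub space.

Boysen et al. [3] showed that this conflict can leave much of a tunnel's capacity unused. Sikora, Boysen, and Briskorn [15] added individual shipment sizes and unloading times to the resulting cargo tunnel scheduling problem (CTSP) and solved instances with up to 60 shipments. Their experiments single out hub storage, unloading time, and consolidation among shippers as the levers of utilization. Experiments of this size cannot tell how the loss scales. How much storage is needed to reduce it to a given level? Can many small hubs replace a large one? What is gained when shippers share shuttles?

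This paper answers these questions, up to constant factors, for the random instances defined in Section 3. Let $k$ be the shuttle capacity divided by the mean shipment size, rounded down. Under the assumptions stated there, we make three contributions:

- We prove that unused capacity decays as the total hub storage to the power $-(k-1)$. For sizes uniform on $(0,a]$, this gives the exponent $\lfloor2/a\rfloor-1$ for every $a<1$.
- We determine the order of the excess occupation time, the objective of [15], jointly in the storage, the unloading time, and the numbers of hubs and shippers.
- For $k\ge3$ and a single shipper, we locate the storage level at which the loss disappears. For $n$ shipments, the threshold is a total storage of order $n^{1/(k-1)}$.

The exponent has a simple explanation. With storage for about $W$ shipments, a typical shipment can be combined with about $W^{k-1}$ sets of $k-1$ others, and the best of them leaves a gap of about $W^{-(k-1)}$. The difficulty is to achieve such gaps for nearly all shipments at once. It is greatest when $1/\mu$ is an integer, because almost every shuttle must then carry exactly $k$ shipments. We resolve this case by a hierarchy of planning windows, in which ever rarer leftovers may travel ever earlier.

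Section 2 reviews related work. Section 3 defines the model, states the results, and proves the lower bounds. Section 4 presents the algorithms. Section 5 discusses managerial implications, and Section 6 concludes.

## 2 Literature review

We address (i) tunnel scheduling, (ii) stochastic bin packing, (iii) packing with limited space, and (iv) the probabilistic tools on which we build.

(i) The CTSP is polynomially solvable in the simplified version of [3] and strongly NP-hard in the version of [15]. Boysen et al. [2] coordinate a tunnel with cargo bike tours. These studies assess the effect of hub capacity by experiment.

(ii) With one hub and unlimited storage, minimizing the number of shuttles is bin packing. Coffman and Lueker [5] survey its probabilistic analysis, and Rhee [13] characterizes the distributions that can be packed with sublinear waste. For sizes uniform on $(0,1]$, the optimal expected waste is $\Theta(\sqrt n)$ [10]. For sizes uniform on $(0,a]$ with $a<1$, it is bounded; see [1, 4]. Packing consecutive batches of $W$ shipments separately therefore loses $O(1/W)$ per shipment. This is the best earlier bound known to us, and for $k\ge3$ our result improves it by a factor of order $W^{k-2}$.

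(iii) Grove [8] studies bin packing with a bounded warehouse, but in the worst case. Coffman and Shor [6] show that online algorithms with $W$ open bins lose $\Omega(1/W)$ per item for sizes uniform on $(0,1]$. In their model, items cannot wait to be assigned.

(iv) We use the nibble method of Rödl [14] in the fractional form of Kahn [9], and results on completely mixable distributions [12, 16, 17]. The exponent $k-1$ per selected tuple also occurs in the random axial assignment problem [7]. There, every tuple has an independent cost. Here, all tuples are determined by the same $n$ sizes, so that result does not apply.

We are not aware of earlier work that establishes the exponent $k-1$ for packing with limited storage when $k\ge3$.

## 3 Problem description

### 3.1 Problem characterization, example, and assumptions

We use the operating rules of [15]. Each shipment is assigned to a departure slot. The shipments of one slot form a *load*, which must fit into one shuttle. The shuttle stops exactly at the destination hubs of its load and never waits otherwise. A shipment must be unloaded by its due date and occupies hub storage until then.

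*Example:* Consider one hub, no travel or unloading time, and shuttles of capacity 1. Six shipments of sizes $0.6,0.3,0.5,0.4,0.7,0.5$ are due at times $1,\dots,6$. Three shuttles suffice only with the loads $\{1,4\},\{2,5\},\{3,6\}$. At time 3, the hub then holds a volume of $2.1$. With hub capacity 1, a fourth shuttle is needed, and one shuttle load of capacity remains unused.

Our analysis rests on the following assumptions:

- Sizes are independent and continuously distributed. Their realizations are known to the planner.
- Hubs are identical and equally spaced, and due dates follow a periodic pattern.
- One departure slot is offered per time unit, and one shipment is due per time unit. This resembles the setting with ample slots in [15]. We measure the unused capacity of the shuttles that are hired.
- Different shippers use the same hubs but not the same shuttles. Full consolidation is the case of a single shipper.

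### 3.2 Problem definition

Shuttles have capacity 1, and one may depart at each integer time. Hub $h\in\{1,\dots,m\}$ has storage capacity $C$ and lies at travel time $t_h=h\tau/m$ from the depot, where $\tau>0$. Each stop takes time $P\ge0$.

There are $q$ shippers and $n$ shipments, where $mq$ divides $n$. Shipment $s\in\{1,\dots,n\}$ has destination $h_s\equiv s\pmod m$, belongs to shipper $\lceil s/m\rceil \bmod q$, and is due at time $s+t_{h_s}$. We write $b=C/q$ for the storage per hub and shipper.

It is convenient to use *local time* at hub $h$, that is, time minus $t_h$. If shipment $s$ departs at time $i$ and $h_s$ is the $j$-th stop of its shuttle, it is stored during the local time interval $[i+jP,\,s]$. A schedule is feasible if

- (i) every load belongs to one shipper and has total size at most 1,
- (ii) $i+jP\le s$ holds for every shipment, and
- (iii) no hub ever stores a volume above $C$.

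The sizes $c_s$ are independent with a bounded nonincreasing density $f$ on $(0,a]$, where $a<1$. Let $\mu$ be their mean and $k=\lfloor1/\mu\rfloor\ge2$. We assume one of the following cases:

- **(A)** $1/\mu$ is not an integer.
- **(B)** $f$ is uniform on $(0,2/k]$. Then $k\ge3$.

Together, these cases include all uniform densities on $(0,a]$ with $a<1$.

A load $\ell$ has size $c(\ell)=\sum_{s\in\ell}c_s$ and *waste* $1-c(\ell)$. The *unused capacity* $U$ of a schedule is its total waste, that is, the number of shuttles minus $\sum_sc_s$.

A load with $\nu_\ell$ stops and farthest travel time $t_\ell$ occupies its shuttle for $t_\ell+P\nu_\ell$ time units. The *excess occupation time* $X$ is the total occupation time minus $\sum_sc_s(t_{h_s}+P)$, the time needed by perfectly filled direct shuttles. Load $\ell$ contributes

$$X_\ell=(1-c(\ell))(t_\ell+P)+P(\nu_\ell-1)+\sum_{s\in\ell}c_s(t_\ell-t_{h_s})\ \ge 0. \tag{1}$$

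Let $U^*$ and $X^*$ be the separate minima of $U$ and $X$ over all feasible schedules. Unless stated otherwise, constants depend only on $f$. Running times refer to fixed $f$, with unit-cost real arithmetic and evaluation of the densities derived from $f$.

### 3.3 Analysis of unused capacity

Our main result is the following.

**Theorem 1.** *Let $f$ satisfy (A) or (B). There is a constant $b_0$ such that, whenever $b\ge b_0(1+P+\log m)$ and $n\ge mq(mb)^k$,*

$$\mathbb E\,U^*=\Theta\!\left(n\,(mb)^{-(k-1)}\right),$$

$$\mathbb E\,X^*=\Theta\!\left(n(\tau+P)\min\left\{b^{-(k-1)},\ \frac{P}{\tau+P}+(mb)^{-(k-1)/k}\right\}\right).$$

*Each bound is attained in expectation by a randomized polynomial-time algorithm.*

The second result identifies when storage stops costing shuttles.

**Theorem 2.** *Let $f$ satisfy (A) or (B) with $k\ge3$. Let $q=1$, $C\ge b_0(1+P+\log m)$, and $n\to\infty$.*

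*(a) If $mC/n^{1/(k-1)}\to0$, then $U^*\to\infty$ in probability.*

*(b) If $mC/n^{1/(k-1)}\to\infty$, then with probability tending to 1 a polynomial-time algorithm finds a feasible schedule with exactly $\lceil\sum_sc_s\rceil$ shuttles.*

We prove the lower bounds here and the upper bounds in Section 4. Put

$$\omega=(mb)^{-(k-1)/k},\qquad r^*=\lceil m\omega\rceil\le m,$$

and note that $(m\omega b)^{1-k}=\omega$.

*Proof of the lower bounds in Theorem 1 and of Theorem 2(a).* Let $\kappa=\mu-1/(k+1)>0$. A schedule has at least $\sum_sc_s$ loads, and at most $n/(k+1)$ of them contain more than $k$ shipments.

Fix a small constant $\sigma>0$ and put $\Delta=kP+mC/\sigma^2=O(mqb)$. Call a load *regular* if it has at most $k$ shipments, each has $c_s\ge\sigma$ and $t_{h_s}\ge\sigma\tau$, and their indices differ by at most $\Delta$.

With probability tending to 1, only $O(\sigma n)$ shipments violate the conditions on size or travel time. Consider a load that violates only the last condition, and let $s<s'$ be its first and last shipment. Its shuttle departs by time $s$, so $s'$ is stored throughout $[s+kP,s']\subseteq[0,n]$. This consumes at least $mC/\sigma$ units of volume times time. The hubs offer only $mCn$ such units in $[0,n]$, so there are at most $\sigma n$ loads of this kind. Hence, for small $\sigma$ and with probability tending to 1, every feasible schedule has at least $\kappa n/2$ regular loads.

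Call a set of at most $k$ shipments of one shipper *$r$-close* if its shipment indices differ by at most $\Delta$ and its hub numbers by less than $r$. Given the first shipment, there are $O(rb)$ choices for each further one. Thus, there are $O(n(rb)^{k-1})$ such sets. Each has size in $[1-\delta,1]$ with probability at most $\|f\|_\infty\delta$. Therefore,

$$\mathbb E\,\#\{r\text{-close sets with size in }[1-\delta,1]\}=O\!\left(\delta n(rb)^{k-1}\right). \tag{2}$$

Let $\delta_r=\gamma(rb)^{1-k}$ for a small constant $\gamma$. Apply Markov's inequality to (2) for $r\in\{1,r^*,m\}$. With probability at least $1/2$, every feasible schedule has $\kappa n/4$ regular loads with the following property: for each of these three values of $r$, if the load is $r$-close, its waste exceeds $\delta_r$.

Every regular load is $m$-close, which gives the bound on $U^*$. For $X^*$, we apply (1) to each of the $\kappa n/4$ loads:

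- If it visits one hub, then $X_\ell\ge\sigma\delta_1(\tau+P)$.
- If it visits several hubs and is $r^*$-close, then $1<r^*\le2m\omega$. Thus, $X_\ell\ge P+\sigma\tau\delta_{r^*}=P+\Omega(\tau\omega)$.
- Otherwise, two of its hubs are at least $r^*\tau/m$ apart, and $X_\ell\ge P+\sigma\tau\omega$.

Since $P+(\tau+P)\omega\le2P+\tau\omega$, the bound on $X^*$ follows.

For Theorem 2(a), use (2) with $r=m$ and $\delta=A/n$ for an arbitrary constant $A$. The expectation is $o(n)$. Hence, $U^*\ge\kappa A/4$ with probability tending to 1. $\square$

## 4 Solution approach

We first disregard hubs and slots. Given disjoint loads formed from a sequence of shipments, call shipment $s$ *early at $t$* if $s>t$ and its load contains a shipment $s'\le t$. The *width* of the loads is the maximum, over all $t$, of the number of shipments that are early at $t$.

**Theorem 3.** *Let $f$ satisfy (A) or (B). There is a constant $A_1$ such that, for every sufficiently large integer $W$ and every $n\ge W^{1.6}$, a randomized polynomial-time algorithm partitions $n$ independent shipments into loads of width at most $A_1W$. The total waste of all loads but one has expectation $O(nW^{1-k}+W^{-0.3})$.*

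Section 4.1 shows how to pack most shipments tightly, and Section 4.2 deals with those that remain. Sections 4.3 and 4.4 prove Theorem 3, and Section 4.5 turns the loads into schedules.

We repeatedly use the bounded differences inequality [11]. If changing one of $N$ independent variables changes a function by at most $R$, then the function falls below its mean by $u$ or more with probability at most $\exp(-2u^2/(NR^2))$.

### 4.1 Packing most shipments

Consider a hypergraph on a vertex set $V$ whose edges have between 2 and $R$ vertices. For edge weights $x_e\ge0$, let $x(v)$ be the total weight of the edges containing $v$, and $x(u,v)$ that of the edges containing both $u$ and $v$. The weights are *$\alpha$-spread* if $x(v)\le1$ and $x(u,v)\le\alpha$ for all $u\ne v$. Their *value* is $\|x\|=\sum_vx(v)$.

The next lemma is an algorithmic form of a known result [9, 14]. Appendix A.1 gives a proof.

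**Lemma 1.** *For all $R$ and $\varepsilon>0$ there is $\alpha>0$ with the following property. From $\alpha$-spread weights of value at least $(1-\varepsilon)|V|$, a randomized polynomial-time algorithm finds disjoint edges covering all but $4\varepsilon|V|$ vertices, with probability at least $1-2^{-|V|}$.*

Our vertices are shipments, and our edges are the sets of prescribed cardinalities whose size lies in $[1-\delta,1]$. Let $\Lambda$ be the maximum value of $\alpha$-spread weights. It is the optimum of a linear program of polynomial size, and it is superadditive over disjoint sets of shipments. Changing one shipment changes it by at most $R$. Thus, it suffices to bound $\mathbb E\Lambda$ from below: concentration and Lemma 1 then provide the loads.

**Lemma 2.** *Fix $r\ge2$, $\varepsilon,\alpha>0$, and an $L^1$-compact family $\mathcal G$ of densities on $[0,1]$. There is $A$ such that the following holds for all large $M$ and $\delta=AM^{1-r}$.*

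*Let $Z_1,\dots,Z_r\in[0,1]$ be random variables with sum 1, where $Z_2,\dots,Z_r$ have densities in $\mathcal G$. If $r\ge3$, assume that $Z_1$ gives probability at most $1/M$ to every interval of length $\delta$. Draw $r$ independent samples of size $M$, one from the distribution of each $Z_i$. With edges of cardinality $r$, we have $\mathbb E\Lambda\ge(1-\varepsilon)rM$.*

*Proof.* It suffices to prove the bound with $O_r(\varepsilon)$ in place of $\varepsilon$.

We first smooth the variables. Independently of each other and of the $Z_i$, let $\xi_2,\dots,\xi_{r-1}$ be uniform on $[-\eta,\eta]$ and let $\xi$ be uniform on $[0,\delta]$. Put $\xi_r=-\xi-\sum_{i=2}^{r-1}\xi_i$, $Z_1'=Z_1$, and $Z_i'=Z_i+\xi_i$ for $i\ge2$. Then $\sum_i Z_i'\in[1-\delta,1]$.

By compactness, we can fix $\eta$ such that, for large $M$, the density $g_i$ of $Z_i'$ is within $\varepsilon$ of that of $Z_i$ in $L^1$ and is supported in $[-1,2]$. A coupling shows that sampling from the $Z'_i$ instead changes $\mathbb E\Lambda$ by $O_r(\varepsilon M)$. We therefore use these samples.

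Let $p(y;\cdot)$ be the density of $(Z_2',\dots,Z_r')$ given $Z_1=y$. In the rest of the proof, constants may depend on $r,\varepsilon,\eta$ but not on $A$. The density $p(y;\cdot)$ is $O(1/\delta)$ and vanishes unless its arguments sum to a value in $[1-y-\delta,1-y]$. Hence, its marginals on proper subsets of $\{2,\dots,r\}$ are $O(1)$. For $r\ge3$, the assumption on $Z_1$ also shows that the unconditional density of $(Z_2',\dots,Z_r')$ is $O(1/(\delta M))$.

For a tuple $e=(y,z_2,\dots,z_r)$ with one element from each sample, set

$$x_e=M^{1-r}\,\frac{p(y;z_2,\dots,z_r)}{g_2(z_2)\cdots g_r(z_r)}$$

if all $g_i(z_i)\ge\varepsilon$, and $x_e=0$ otherwise. Then $\mathbb E\sum_ex_e\ge(1-3r\varepsilon)M$. Moreover, the expectation of $x(v)$, given the size of $v$, is at most 1.

Let $Q=\sum_{|e\cap e'|\ge2}\mathbb E\,x_ex_{e'}$. Consider the pairs that share exactly the coordinates in $S$. Let $\varphi_S$ be the density of $(Z_i')_{i\in S}$ with respect to the product of its marginals, set to zero where some $g_i<\varepsilon$. There are at most $M^{2r-|S|}$ such pairs, so they contribute at most

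$$M^{2-|S|}\,\mathbb E\varphi_S^2\le M^{2-|S|}\sup\varphi_S .$$

The supremum is $O(1/\delta)$ for $S=\{1,\dots,r\}$, it is $O(1/(\delta M))$ for $S=\{2,\dots,r\}$, and it is $O(1)$ otherwise. Thus, $Q=O(M/A+1)$.

Given the size of $v$, the weights of two tuples that meet only in $v$ are independent. The expected conditional variances of the $x(v)$ therefore sum to at most $rQ$, and

$$\mathbb E\sum_v(x(v)-1)_+\le r\sqrt{MQ}.$$

The tuples containing a pair with $x(u,v)>\alpha$ have expected total weight at most $\alpha^{-1}\mathbb E\sum_{\{u,v\}}x(u,v)^2\le r^2Q/\alpha$. Delete these tuples, and reduce the weights at every vertex with $x(v)>1$. The result is $\alpha$-spread. For large $A$ and $M$, the expected loss of value is at most $\varepsilon M$. $\square$

### 4.2 Packing the remaining shipments

The remaining shipments are packed with the help of a reserve of small ones. We first show that a random reserve can fill many prescribed gaps.

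**Lemma 3.** *For each $r\ge2$ there are $A_r,\gamma_r>0$ with the following property. Draw $N$ independent uniform numbers from $(0,1]$, where $N$ is large, and let $M$ be an integer with $N^{0.55}\le M\le\gamma_rN$. With probability at least $1-\exp(-N^{0.05})$, for every $t\in[\frac12,r-\frac12]$ there are $M$ disjoint $r$-sets with sum in $[t-A_rMN^{-r},\,t]$.*

*Proof.* Let $\delta=A_rMN^{-r}/2$ and fix an interval of length $\delta$ in $[\frac14,r-\frac14]$. Call an $r$-set good if its sum lies in this interval. The expected number of good sets is $\Omega_r(\delta N^r)$.

Two distinct sets are both good with probability at most $\delta^2$, because each has an element outside the other. Hence, the expected number of intersecting pairs of good sets is at most $\delta^2N^{2r-1}$. The maximum number of disjoint good sets thus has expectation at least

$$\Omega_r(A_rM)-A_r^2M^2/N\ \ge\ 2M,$$

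if we choose $A_r$ large and then $\gamma_r$ small. By bounded differences, this number is below $M$ with probability at most $\exp(-2N^{0.1})$. A union bound over a grid of $O(N^r)$ intervals completes the proof. $\square$

A *reserve density with scale $\beta$* is a nonincreasing density on $(0,\beta]$ that is constant on $(0,3\beta/4]$.

**Lemma 4.** *There is $\beta_0\in(0,1/k)$ such that, for every reserve density with scale $\beta\le\beta_0$, there is $\varepsilon_0>0$ with the following property. With probability $1-\exp(-N^{\Omega(1)})$, a reserve of $N$ independent shipments from this density is* usable *in the following sense.*

*For every set $Y$ of at most $\varepsilon_0N$ further shipments of size at most $a$, the reserve and $Y$ can be partitioned in polynomial time into loads of waste at most $N^{-2k}$ and a remainder. The remainder consists of $O(\sqrt N)$ reserve shipments. It is the union of one possibly empty load and a set of size $O(N^{-1/3})$.*

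*Proof.* Let $K=6k+2$, $\beta_i=2^{-i}\beta$, and $I=\lfloor\frac23\log_2N\rfloor$. Class $i$ consists of the $N_i$ reserve shipments with size in $(\beta_i/2,\beta_i]$. With the stated probability, the following properties hold:

- We have $2^{-i-3}N\le N_i\le2^{-i+1}N$ for $0\le i\le I$. Only $O(N^{1/3})$ shipments have size at most $\beta_I$, and only $O(\sqrt N)$ have size at most $\beta/\sqrt N$.
- For $1\le i\le I$ and every $t\in[0.6K\beta_i,0.9K\beta_i]$, class $i$ contains $\lfloor\gamma_KN_i\rfloor$ disjoint $K$-sets with size in $[t-N^{-2k},t]$.

The first property follows from Chernoff bounds. The second follows from Lemma 3, because sizes within a class $i\ge1$ are uniform and $N_i^{1-K}=o(N^{-2k})$.

We proceed in phases $i=0,\dots,I-1$ and keep one load open. In phase $i$, add unused shipments of class $i$ until the free space is at most $0.9K\beta_{i+1}$. Then close the load with a $K$-set from class $i+1$ that leaves waste at most $N^{-2k}$, and open a new load. The first $|Y|$ loads each start with one shipment of $Y$. When class $i$ is exhausted, the open load passes to the next phase.

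Choose $\beta_0\le(1-a)/K$. Every load then starts a phase with free space above the closing level. When it reaches that level, its free space is at least $0.9K\beta_{i+1}-\beta_i\ge0.6K\beta_{i+1}$, as the second property requires. Each load containing a shipment of $Y$ takes at most $2/\beta$ shipments of class 0. For $\varepsilon_0<\beta/16$, all these loads are therefore closed in phase 0.

Any other load that is opened and closed in phase $i$ receives volume at least $1/2$ from class $i$. Phase $i$ thus closes at most $1+2\beta_iN_i$ loads, plus $|Y|$ if $i=0$. Each closing destroys at most $K$ of the disjoint sets available for any given $t$. Since $N_i\le32N_{i+1}$, a suitable $K$-set always remains if $\beta_0$ and $\varepsilon_0$ are small enough. It can be found by enumeration.

At the end, the open load remains, together with $O(N^{1/3})$ shipments of size at most $\beta_I=O(N^{-2/3})$ each. This remainder has total size at most 2. So at most $2\sqrt N/\beta$ of its shipments exceed $\beta/\sqrt N$, and it has $O(\sqrt N)$ shipments in all. $\square$

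The following proposition prepares a block of consecutive shipments for Lemma 4. Put $L=W$ in case (A) and $L=W^{1.6}$ in case (B).

**Proposition 1.** *For large $W$, consider a block of $n_0\in[L,3L]$ independent shipments. With probability at least $1-W^{-k}$, a polynomial-time algorithm splits it into*

- *a usable reserve of $N$ shipments, where $N=\Omega(W^{0.95})$ and $N=O(W)$,*
- *at most $\varepsilon_0N/2$ leftover shipments, and*
- *loads of width $O(W)$ and total waste $O(n_0W^{1-k})$.*

*Proof of Theorem 3, given Proposition 1.* Cut the sequence into blocks with lengths in $[L,3L]$ and process them in order. In each block, apply Lemma 4 to the leftovers together with the remainder of the previous block. That remainder has $O(\sqrt W)\le\varepsilon_0N/2$ shipments. If a step misses its stated bounds, send all shipments of the block and of the incoming remainder individually.

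The loads of Lemma 4 add waste $O(N^{1-2k})=O(W^{1-k})$ per block. Failures add expected waste $O(n_0W^{-k})$ per block. The last remainder either fits into one load or forms two, one of which has waste $O(W^{-0.3})$.

Finally, the loads of Lemma 4 involve $O(W)$ shipments per block and lie in two consecutive blocks. They thus add $O(W)$ to the width. $\square$

### 4.3 Proof of Proposition 1 in case (A)

A density is *$r$-mixable* if there are $r$ random variables with this density whose sum is always 1. Mixtures of $r$-mixable densities are $r$-mixable. We use the following theorem of Wang and Wang [16].

> A monotone density with support $[u,v]$ and mean $1/r$ is $r$-mixable if and only if $u+(v-u)/r\le1/r\le v-(v-u)/r$.

In particular, a uniform density with midpoint $1/r$ is $r$-mixable for $r\ge2$. The next proof combines this theorem with the classical decomposition into such uniform pieces; see [5].

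**Lemma 5.** *In case (A), we can write $f=f_0+\sum_{r\ge k}f_r$. Here, $f_0$ is a positive multiple of a reserve density with scale at most $\beta_0$, and each $f_r$ is a nonnegative multiple of an $r$-mixable density.*

*Proof.* Being nonincreasing, $f$ is a mixture of the uniform densities on $(0,y]$ with $y\le a$. The mean of $y$ is $2\mu<2/k$. Take all components with $y\ge2/k$, together with a common fraction $\lambda<1$ of those with $y<2/k$, such that $y$ has mean $2/k$ in this part. If the part is nonzero, it is nonincreasing with mean $1/k$ and support $[0,v]$, where $2/k\le v<1$. Hence, it is $k$-mixable.

The rest is a nonzero mixture of components with $y<2/k$. Starting from $y_0=y$, let $r_j$ be the largest integer with $y_j<2/r_j$, and put $y_{j+1}=2/r_j-y_j$. Then $r_j\ge k$ and $0<y_{j+1}\le y_j/2$. The intervals $(y_{j+1},y_j]$ partition $(0,y]$ and have midpoints $1/r_j$. This decomposes each component into mixable pieces.

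To obtain $f_0$, choose $y^*\in(0,2/k)$ in the support of the remaining mixture, and choose $j$ with $y_j^*\le\beta_0/2$. For $y$ sufficiently close to $y^*$, use instead the integers $r_0,\dots,r_{j-1}$ of $y^*$, and stop after $j$ steps. The strict inequalities $0<y_{i+1}<y_i$ persist, and $y_j\in[0.9y^*_j,1.1y_j^*]$. The undecomposed intervals $(0,y_j]$ form $f_0$, with scale $1.1y_j^*$. $\square$

Put a shipment of size $z$ into the reserve with probability $f_0(z)/f(z)$. With probability $1-\exp(-W^{\Omega(1)})$, the reserve has $\Theta(W)$ shipments and is usable.

Fix a small $\varepsilon>0$ and choose $R$ with $\sum_{r>R}\int f_r\le\varepsilon$. For the analysis, label the other shipments so that size $z$ receives label $r$ with overall probability $f_r(z)/f(z)$. Given the labels, the shipments with label $r$ are independent with density proportional to $f_r$.

For each $r\le R$ with $f_r\ne0$, split these $\Theta(W)$ shipments into $r$ equal samples, ignoring fewer than $r$ of them. Lemma 2 applies, because the density is bounded and $\delta=o(1/M)$ for $r\ge3$.

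Now define $\Lambda$ on all shipments outside the reserve, using edges with $k$ to $R$ shipments and waste at most $AW^{1-k}$ for a large constant $A$. By superadditivity, $\Lambda$ falls short of the number of these shipments by only $O(\varepsilon W)$ in expectation. By bounded differences and Lemma 1, we pack all but $O(\varepsilon W)$ of them with probability $1-e^{-\Omega(W)}$.

For small $\varepsilon$, at most $\varepsilon_0N/2$ shipments are left. The width is at most $3W$, and the waste is $O(W^{2-k})$. $\square$

### 4.4 Proof of Proposition 1 in case (B)

Now $\mu=1/k$. Loads with many small shipments must be compensated by loads with fewer than $k$ shipments, and these have larger gaps. Hence, the reserve can contain only a vanishing fraction of the block. We reduce the leftovers to that fraction in stages.

**Lemma 6.** *In case (B), there is $\theta_0>0$ such that every density $g$ on $(0,2/k]$ with mean $1/k$ and $\|g-f\|_\infty\le\theta_0$ is $k$-mixable.*

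Puccetti et al. [12] show that a density on $[u,v]$ with mean $1/k$ is $k$-mixable if it is everywhere at least $3/(k(v-u))$. This settles $k\ge4$. Appendix A.2 treats $k=3$.

Define the *imbalance* of a set of shipments by $\iota(Y)=\sum_{s\in Y}(c_s-1/k)$. The next lemma absorbs a nearly balanced set of leftovers into a fresh sample. It is essential that $\theta$ does not depend on $\varepsilon$.

**Lemma 7.** *In case (B), there is $\theta\in(0,1)$ such that, for all $\varepsilon>0$ and $D\ge1$, there is $A$ with the following property for large $N$.*

*Let $Y$ be a fixed set of at most $\theta N$ shipments with sizes in $(0,2/k]$ and $|\iota(Y)|\le N^{0.9}$. Suppose that no interval of length $N^{-1.9}$ contains more than $D$ of their sizes. Add $N$ independent shipments from $f$. With probability $1-e^{-\Omega(N)}$, a polynomial-time algorithm packs all but $\varepsilon N$ of the shipments into loads with exactly $k$ shipments and waste at most $AN^{1-k}$.*

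*Proof.* Fix a small $\varepsilon'\le1/D$. By Section 4.1, it suffices to show $\mathbb E\Lambda\ge N+|Y|-O(\varepsilon'N)$. If $|Y|<\varepsilon'N$, ignore $Y$ and apply Lemma 2 to $k$ equal samples from $f$. So assume $|Y|\ge\varepsilon'N$.

Let $Z_1$ be the size of a uniformly chosen member of $Y$. Let $w=(k-2)/(k(k-1))$. Independently of $Z_1$, take $\zeta_2,\dots,\zeta_k$ uniform on $[-w,w]$ with sum zero, which is possible by the theorem of [16]. Put

$$Z_i=\frac{1-Z_1}{k-1}+\zeta_i,\qquad i=2,\dots,k.$$

Then $\sum_i Z_i=1$. The variables $Z_2,\dots,Z_k$ have a common density $h$ on $[0,2/k]$, whose supremum and total variation are at most $1/w$.

Let $\lambda=(k-1)|Y|/N$. The function $(f-\lambda h)/(1-\lambda)$ has integral 1 and mean $1/k+\iota(Y)/((1-\lambda)N)$. Adding a multiple of $z-1/k$ with coefficient $O(N^{-0.1})$ gives a function $g$ with integral 1 and mean exactly $1/k$. Since $\|g-f\|_\infty=O(\theta)+o(1)$, Lemma 6 shows that $g$ is a $k$-mixable density for small $\theta$. All possible $g$ and $h$ have uniformly bounded variation, so they lie in one $L^1$-compact family.

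The mixture $\lambda h+(1-\lambda)g$ is within $o(1)$ of $f$. We can therefore couple the $N$ fresh shipments with $(k-1)|Y|$ independent draws from $h$ and $N-(k-1)|Y|$ independent draws from $g$, with $o(N)$ differences in expectation. Lemma 2 applies to the draws from $g$, split into $k$ equal samples.

Split $Y$ at random into parts of $M=\lfloor\varepsilon'|Y|\rfloor$ shipments, ignoring fewer than $M$ of them. Each part can be coupled with $M$ independent copies of $Z_1$, with at most $M^2/|Y|\le\varepsilon'M$ differences in expectation. As $k\ge3$ and $M=\Theta(N)$, the value $\delta$ in Lemma 2 is below $N^{-1.9}$. Every interval of length $\delta$ thus has probability at most $D/|Y|\le1/M$ under $Z_1$. Apply Lemma 2 to each part together with its own $k-1$ samples from $h$. Superadditivity gives the required bound. $\square$

We now construct the packing of the block.

*Windows.* Let $B=2^{k+10}$, and let $J$ be the largest integer with $B^J\le n_0/W$. Then $B^J=\Theta(W^{0.6})$, and $2^J\le W^{0.05}$ for large $W$. Cut the block into $B^J$ windows of level 0, with lengths between $W$ and $BW$. A window of level $j\ge1$ is the union of $B$ consecutive windows of level $j-1$. The window of level $J$ is the whole block.

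Before any sizes are inspected, each level-0 window hands $\lceil W(2B)^{-j}\rceil$ of its shipments to its ancestor of level $j$, for $j=1,\dots,J$. It keeps the others. The number $N_j$ of shipments *owned* by a window of level $j$ satisfies

$$W/2\le N_0\le BW,\qquad W^{0.95}\le2^{-j}W\le N_j\le2^{1-j}W\quad(j\ge1).$$

Let $D=5k+15$. With probability $1-O(W^{-k-1})$, the following properties hold:

- (i) No interval of length $W^{-1.8}$ contains more than $D$ sizes of the block.
- (ii) In every window of level $j\ge1$, the shipments owned by lower levels have imbalance at most $W^{0.85}$ in absolute value.

Indeed, (i) fails with probability $O(n_0^{D+1}W^{-1.8D})=O(W^{1.6-0.2D})$, and (ii) follows from bounded differences.

*Levels below $J$.* Fix $\varepsilon\le\min\{\theta/(4B^2),\ \varepsilon_0\theta/(8k^2)\}$, where $\varepsilon_0$ belongs to the uniform reserve density on $(0,\beta_0]$. Process the windows from level 0 upward. In each, apply Lemma 7 to the shipments it owns and the set $Y$ of leftovers of its $B$ children. At level 0, $Y$ is empty.

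The total waste of the loads created in this way, including level $J$, is

$$O\Big(\sum_{j=0}^JB^{J-j}(2^{-j}W)^{2-k}\Big)=O(B^JW^{2-k})=O(n_0W^{1-k})=o(1). \tag{3}$$

We verify the hypotheses of Lemma 7 inductively. First, $|Y|\le2B^2\varepsilon N_j\le\theta N_j/2$. Second, (i) gives the condition on intervals, since $N_j^{-1.9}\le W^{-1.8}$. Third, the imbalance of a load with $k$ shipments is minus its waste. Removing such loads thus changes the imbalance by at most (3), and (ii) gives $|\iota(Y)|\le W^{0.85}+o(1)\le N_j^{0.9}$.

The set $Y$ depends only on lower levels, so it is independent of the shipments the window owns. The probability that some $Y$ meets the hypotheses while its packing step fails is therefore exponentially small in a power of $W$.

*Reserve and short loads.* Before processing level $J$, let $N=\lfloor\theta N_J/(2k^2)\rfloor$. Take as the reserve the first $N$ shipments owned by level 0 that have size at most $\beta_0$. With probability $1-\exp(-W^{\Omega(1)})$, they exist and form a usable reserve. Their imbalance lies in $[-N/k,0]$.

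To offset it, we use *short loads*, which consist of $k-1$ shipments and have waste $O(W^{1.6-k})$. Apply Lemma 3 to the shipments owned by each level-0 window, rescaled to $(0,1]$, with $r=k-1$, $t=k/2$, and $M=\lceil W^{0.6}\rceil$. With probability $1-\exp(-W^{\Omega(1)})$, every such window contains $M$ disjoint short loads. A greedy search finds at least $M/(k-1)$ of them. This gives $\Omega(W^{1.2})$ disjoint short loads, of which at most $N\le W$ meet the reserve.

Select $\lfloor-k\,\iota(\text{reserve})\rfloor\le N$ short loads that avoid the reserve. Their total waste is $O(W^{2.6-k})=O(n_0W^{1-k})$. Each has imbalance $1/k$ minus its waste. The reserve and the selected short loads together thus have imbalance $O(1)$.

*Level $J$.* Remove these at most $kN$ shipments, and dissolve every earlier load that contains one of them. This releases at most $k^2N\le\theta N_J/2$ further shipments. Let $Y$ consist of all shipments of lower levels that are now unpacked and not in the reserve.

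Then $|Y|\le\theta N_J$ and $|\iota(Y)|\le W^{0.85}+O(1)$. Again, $Y$ is independent of the shipments owned by level $J$. Lemma 7 leaves at most $\varepsilon N_J\le\varepsilon_0N/2$ leftovers.

*Width.* The loads created in a window of level $j$ lie inside that window and contain at most $2N_j$ shipments in total. Any cut of the sequence passes through at most one window per level, so these loads have width $O(W+\sum_{j\ge1}2^{-j}W)=O(W)$. The short loads contain at most $kW$ shipments. This proves Proposition 1 and hence Theorem 3. $\square$

### 4.5 From loads to schedules

*Proof of the upper bounds in Theorem 1.* Partition the hubs into groups of consecutive hubs, to be specified below. The shipments of one shipper for a group of $r$ hubs form a *stream* of $n'=nr/(mq)$ shipments, whose destinations cycle through the group. We pack each stream so that at most $b/2$ shipments per hub are early at any time.

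Cut the stream into batches of $r\lfloor b/4\rfloor$ shipments, the last one possibly shorter, and permute each batch uniformly at random. Apply Theorem 3 to the permuted stream with $W=\lfloor rb/(100A_1)\rfloor$. Since $n'\ge(mb)^k$, the theorem applies, and the expected waste is $O(n'(rb)^{1-k})$.

The partition of the positions is independent of the permutations. At the end of a batch, at most $rb/100$ positions are early. Given the partition, the number $Z$ of these that belong to a given hub is a sum of independent hypergeometric variables. Comparison with sampling with replacement gives

$$\mathbb E\,2^Z\le(1+1/r)^{rb/100}\le e^{b/100},\qquad\text{so}\qquad \mathbb E\big[Z\,\mathbf 1_{\{Z>b/4\}}\big]\le b\,e^{-b/10}.$$

Whenever $Z>b/4$, remove these $Z$ shipments from their loads and send them individually. This makes no shipment early that was not early before. The expected number of extra loads is $O(n'e^{-b/10})$, which is $O(n'(mb)^{-k})$ for large $b_0$.

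In the original order, a shipment that is early at $t$ either lies in the batch containing $t$ or is early at the end of that batch. Thus, at most $b/2$ shipments per hub and shipper are early at any time.

Dispatch each load at time $s-\lceil mP\rceil$, where $s$ is its first shipment. Different loads have different first shipments, so they receive different slots. All due dates are met, because a shuttle makes at most $m$ stops.

A shipment stored at local time $t$ either has its index in $[t,t+\lceil mP\rceil]$ or is early at $t+\lceil mP\rceil$. Each hub has at most $P+2$ shipments of the first kind and at most $qb/2=C/2$ of the second. Sizes are below 1, so the schedule is feasible.

It remains to choose the groups.

- A single group of $m$ hubs gives $\mathbb EU=O(n(mb)^{1-k})$.
- Groups of one hub give $X\le(\tau+P)U$ by (1), and hence $\mathbb EX=O(n(\tau+P)b^{1-k})$. If $m\omega\le1$, then $b^{1-k}\le\omega$, so this already is the claimed bound on $X^*$.
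- If $m\omega>1$, we may also use groups of between $r^*$ and $2r^*$ hubs. Then $\mathbb EU=O(n\omega)$, and (1) gives $X\le(\tau+P)U+Pn+2r^*\tau n/m$. Thus, $\mathbb EX=O(nP+n(\tau+P)\omega)$.

The better of the last two choices attains the bound on $X^*$. $\square$

*Proof of Theorem 2(b).* Use a single group and $W=\lfloor\min\{mC/(100A_1),\,n^{0.6}\}\rfloor$. Since $k\ge3$, we have $nW^{1-k}\to0$, and the expected number of extra loads also tends to 0. By Theorem 3, the total waste $w$ of all loads but one tends to 0 in probability.

The exceptional load has waste below 1. More than $\lceil\sum_sc_s\rceil$ shuttles can thus be used only if $w>\lceil\sum_sc_s\rceil-\sum_sc_s$. The right-hand side has a density bounded by $\|f\|_\infty$, so this event has probability tending to 0. $\square$

## 5 Managerial implications

Within the model and the parameter range of Theorem 1, the levers identified in [15] act as follows.

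- *The return on storage depends on the shipment sizes.* An expected unused capacity of $\delta$ per shipment requires total storage of order $q\,\delta^{-1/(k-1)}$. The storage is of order $q/\delta$ if shuttles carry between two and three shipments on average, but only of order $q/\delta^{1/3}$ if they carry four.
- *Consolidation has a polynomial effect.* If $q$ shippers share their shuttles, the expected unused capacity falls by a factor $\Theta(q^{k-1})$. In order of magnitude, this is worth as much as $q$ times the storage.
- *For the number of shuttles, storage pools completely.* Only the total $mC$ enters the law for $U^*$.
- *For occupation time, unloading limits pooling.* Combining hubs in one shuttle improves the order of $X^*$ only if both $m\gg b^{k-1}$ and $P/(\tau+P)\ll b^{-(k-1)}$. Otherwise, direct shuttles achieve the optimal order. The larger the hubs, the faster unloading must be for routes with several stops to improve it.

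These statements concern orders of magnitude. They do not predict the numerical utilization rates of the small instances with integer sizes in [15].

## 6 Conclusions

This paper determines how unused shuttle capacity and excess occupation time scale in a cargo tunnel with random shipment sizes, periodic due dates, and ample slots. For the densities in cases (A) and (B), both are governed by the average number of shipments per full shuttle, rounded down. Polynomial-time algorithms attain the optimal orders, although their constants and degrees are large.

Several questions remain. Our upper bounds do not cover nonuniform densities for which $1/\mu$ is an integer, or sizes that approach the shuttle capacity. The lower bounds apply to both, since their proof uses only a bounded density. It is also open whether the long planning windows of case (B) are necessary. Finally, when departure slots are scarce, fluctuations in total volume compete for the same hub space, and the law may change.

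## A Remaining proofs

### A.1 Proof of Lemma 1

Constants in this proof depend only on $R$. Fix a small $\gamma>0$ and put $p=e^{-\gamma}$. We describe one round for $\alpha$-spread weights $x$.

Independently, mark each edge $e$ with probability $1-e^{-\gamma x_e}$, and discard each vertex $v$ with probability $1-e^{-\gamma(1-x(v))}$. Select every marked edge that meets no other marked edge. The selected edges cover at least $\gamma(1-O(\gamma))\|x\|$ vertices in expectation.

A vertex *survives* if it is neither discarded nor in a marked edge. This has probability exactly $p$. A set $S$ of at most $2R$ vertices survives with probability

$$p^{|S|}\exp\Big(\gamma\sum_ex_e(|e\cap S|-1)_+\Big)\in p^{|S|}\,[1,\,1+O(\alpha)]. \tag{4}$$

Give each edge whose vertices all survive the weight $x'_e=p^{1-|e|}x_e$, and delete the other edges. By (4), $\mathbb E\|x'\|\ge p\|x\|$. Given that $v$ survives, (4) also yields

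$$\mathbb Ex'(v)\ge x(v),\qquad \mathbb Ex'(v)^2\le x(v)^2+O(\alpha).$$

The second bound uses that the pairs of edges that contain $v$ and another common vertex satisfy $\sum x_ex_{e'}\le R\alpha$. Hence, $\mathbb E(x'(v)-1)_+=O(\sqrt\alpha)$.

Reduce the weights at every vertex with $x'(v)>1$. This costs expected value $O(\sqrt\alpha\,|V|)$ and leaves $p^{-R}\alpha$-spread weights on the surviving vertices. In one round, the number of covered vertices plus the remaining value thus drops by $O((\gamma^2+\sqrt\alpha)|V|)$ in expectation.

Start with $\alpha=\gamma^{R+4}$ and run $\lceil\gamma^{-1}\log(1/\gamma)\rceil$ rounds. The spread parameter stays $O(\gamma^4)$. The expected numbers of surviving vertices sum to $O(|V|/\gamma)$ over all rounds, and at most $\gamma|V|$ vertices survive the last round in expectation.

The expected number of uncovered vertices is therefore at most $(\varepsilon+O(\gamma))|V|\le2\varepsilon|V|$ for small $\gamma$. By Markov's inequality, one run succeeds with probability at least $1/2$. Take the best of $|V|$ independent runs. $\square$

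### A.2 Proof of Lemma 6 for $k=3$

After an affine change of variables, $g$ is a density on $[-1,1]$ with mean zero and $\|g-\frac12\|_\infty=O(\theta_0)$. We need three variables with density $g$ and sum zero.

Parametrize the hexagon $\{x_1+x_2+x_3=0,\ |x_i|\le1\}$ by

$$x_1=x,\qquad x_2=-x/2+u,\qquad x_3=-x/2-u.$$

We start from the symmetric density $p=\frac12\max_i|x_i|$ with respect to $dx\,du$, which is the classical hexagonal solution of the Colonel Blotto game. Its marginals are uniform, since for $0\le x\le1$

$$\int p\,du=\tfrac12\Big(x^2+2\int_x^1s\,ds\Big)=\tfrac12 .$$

Define $H(x)=3\int_{-1}^x(x-t)(g(t)-\frac12)\,dt$ on $[-1,1]$. Because $g-\frac12$ has zero integral and zero first moment, $H$ and $H'$ vanish at both endpoints. Extend $H$ by zero. Fix a smooth probability density $\chi$ supported in $[\frac14,\frac12]$, and put

$$\psi=\big(\partial_x^2-\tfrac14\partial_u^2\big)\big(H(x)\chi(u)\big)=H''(x)\chi(u)-\tfrac14H(x)\chi''(u).$$

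The support of $\psi$ lies in the hexagon. On it, $p\ge\frac18$ and $|\psi|=O(\theta_0)$. Hence, $p+\psi\ge0$ for small $\theta_0$.

The first marginal of $\psi$ is $H''=3(g-\frac12)$. The operator $\partial_x^2-\frac14\partial_u^2$ annihilates every smooth function of $x_2$ and every smooth function of $x_3$. Integration by parts thus shows that the other two marginals of $\psi$ vanish.

So $p+\psi$ is a probability density with marginals $\frac12+3(g-\frac12)$, $\frac12$, and $\frac12$. After a uniformly random permutation of the coordinates, all three marginals equal $g$. $\square$
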